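# Optimal rates and asymptotic normality for spatio-temporal smoothing with growing bases and complex missing data patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimator of Arnone, Sangalli and Vicini, which smooths partially observed space-time data using finite elements, B-splines and a differential penalty. Its consistency and asymptotic normality are known for a fixed basis that contains the true field and gives a design matrix of full rank. We let the bases grow and remove both requirements, on polygonal domains that may be non-convex and have holes. For $C^2$ fields satisfying the Neumann condition, with suitable smoothing parameters and a fine enough mesh, we bound the largest pointwise mean square error by an explicit function of the missing data pattern. Under Gaussian noise the bound is minimax, up to a pattern-independent constant, for every pattern that allows a small error at all. We also prove a Berry–Esseen bound and a central limit theorem centred at the true field. The latter needs evenly spread data only near the points of interest, and allows permanent gaps elsewhere. At interior points where the field is $C^4$, with a fixed share of the $\nu$ observations nearby and a fine mesh, the smoothing condition $\lambda=o(\nu^{-1/2})$ is relaxed to $\lambda=o(\nu^{-4/11})$, provided $\lambda\nu^{4/3}\to\infty$. The exponent $4/11$ is sharp. Finally, for covariates given by a smooth trend plus independent noise, suitable tuning makes the regression coefficients asymptotically normal under every pattern.

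**Key words:** partially observed space-time data; regression with partial differential equation regularization; minimax risk; equivalent kernel; finite elements

## 1 Introduction

This work concerns the reconstruction of a space-time field from noisy measurements that are missing over large and irregular regions. Satellite records are a typical case, since clouds hide whole areas and instrument failures remove whole periods. For such data Arnone, Sangalli and Vicini (2022), hereafter ASV, developed Spatio-Temporal regression with Partial Differential Equation regularization (ST-PDE).

The main theorem of ASV concerns a fixed basis whose span contains the true field. It assumes that the normalized Gram matrix of the basis at the $\nu$ observed locations has a nonsingular limit. The estimated coefficients are then consistent if the normalized smoothing parameters vanish, and asymptotically normal if these parameters are $o(\nu^{-1/2})$. De Sanctis et al. (2025) extend this to mixed effects, again for a fixed basis. ASV leave open the behaviour in functional norms when the bases grow. Their rank assumption is a real obstacle there, because it fails as soon as a gap contains the support of one basis function.

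The closest work with growing bases is Arnone et al. (2022), which bounds bias and variance in global norms for purely spatial data at evenly spread locations. Lai and Wang (2013), Xiao et al. (2013) and Huang and Su (2021) treat multivariate penalized splines under designs that cover the whole domain. For kernel ridge regression, Tuo and Zou (2024) prove asymptotic normality when the empirical and $L^2$ norms are comparable; their bias bound is negligible at best for $\lambda=o(\nu^{-1/2})$. Hou and Li (2026) obtain optimal pointwise rates for a wavelet kernel and a design density bounded away from zero. They also show that equivalence of the penalty to a Sobolev norm does not by itself give the optimal pointwise bias. Doumèche (2026) derives minimax rates for physics-informed kernel estimators under random design. Rates governed by local counts of observations appear, for other estimators, in Gaïffas (2005) and Schmidt-Hieber and Zamolodtchikov (2022).

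We analyse the discrete estimator of ASV without modification. Under the smoothness, tuning and mesh conditions of Section 4, we obtain:

- the minimax risk for each informative missing data pattern, attained by ST-PDE, and a necessary and sufficient condition on the pattern for consistency;
- asymptotic normality around the true field in observed regions, whatever happens outside them, with a sharp condition on the smoothing parameters;
- asymptotic normality of the regression coefficients with no condition on the pattern.

The number of basis functions may exceed $\nu$ by any amount.

The main tool is an exponential decay estimate for the equivalent kernel of the discrete estimator, with constants that do not depend on the pattern. Equivalent kernels for univariate splines go back to Silverman (1984) and Nychka (1995). Our proof adapts the hole-filling argument of Widman (1971), sampling inequalities in the style of Utreras (1988), the exponential conjugation of Combes and Thomas (1973), and the superapproximation idea of Nitsche and Schatz (1974).

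Section 2 sets up the model and Section 3 recalls the estimator. Section 4 states the results and Section 5 discusses their limits. All proofs are in the supplementary material that follows the references.

## 2 Mathematical framework

### 2.1 Missing data setting

Let $\Omega\subset\mathbb R^2$ be the triangulated spatial domain, $T=[0,1]$ and $D=\overline\Omega\times T$. Points of $D$ are written $x=(\mathbf p,t)$. The pattern $O$ is the list $x_1,\dots,x_\nu$ of observed locations. These are deterministic and arbitrary, so they may form any subset of a grid of sites and instants. We write $\mu$ for their counting measure.

Given bandwidths $\delta=(\delta_S,\delta_T)$, set $\bar\delta=\max(\delta_S,\delta_T)$ and
$$
d(x,x')=\max\Big\{\frac{|\mathbf p-\mathbf p'|}{\delta_S},\frac{|t-t'|}{\delta_T}\Big\},\qquad Q(x,\ell)=\{x'\in D:d(x,x')\le\ell\}.
$$
We call $Q(x)=Q(x,1)$ the *window* at $x$. The smallest and largest numbers of observations in a window are denoted by $\nu_-(\delta)$ and $\nu_+(\delta)$.

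### 2.2 Model and smoothness class

The data are
$$
z_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,\nu, \tag{2.1}
$$
with i.i.d. errors of mean zero and variance $\sigma^2\in(0,\infty)$. The spatial penalty uses the operator $Lu=-\operatorname{div}(K\nabla u)+\mathbf b\cdot\nabla u+cu$, with homogeneous Neumann conditions and no forcing term. Gradients are always spatial.

For $R_S,R_T>0$, let $\mathcal F$ be the set of $f\in C^2(D)$ such that
$$
\max_{|\alpha|\le2}\|\partial^\alpha_{\mathbf p}f\|_\infty\le R_S,\qquad \|f_{tt}\|_\infty\le R_T,\qquad K\nabla f\cdot\mathbf n=0\ \text{ on }\partial\Omega\times T.
$$
The risk of an estimator $\tilde f$ is
$$
\operatorname{Risk}(\tilde f)=\sup_{f\in\mathcal F}\ \sup_{x\in D}\ \mathbb E\big(\tilde f(x)-f(x)\big)^2 .
$$
It includes the error inside the gaps, and it controls the mean integrated square error.

## 3 The finite dimensional problem

### 3.1 Basis systems

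Let $V_h$ be the span of the linear finite elements $\psi_1,\dots,\psi_N$ on a triangulation with mesh size $h$. Let $\mathcal S_\tau$ be the span of the cubic B-splines $\varphi_1,\dots,\varphi_M$, with simple interior knots, fourfold boundary knots and largest spacing $\tau$. Put $\mathbb V=V_h\otimes\mathcal S_\tau$. The following holds throughout.

**Assumption 1.** $\Omega$ is a bounded connected polygon with Lipschitz boundary, possibly with holes and re-entrant corners. The coefficients $K,\mathbf b,c$ are in $C^3(\overline\Omega)$, $K$ is symmetric positive definite, and $c\ge0$. The triangulations are shape-regular and quasi-uniform, and the knots are quasi-uniform.

### 3.2 Discrete estimator

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm on $\Omega$, $T$ or $D$. Define $L_h:V_h\to V_h$ by
$$
(L_hu,\chi)=\mathcal B(u,\chi):=\int_\Omega K\nabla u\cdot\nabla\chi+(\mathbf b\cdot\nabla u)\chi+cu\chi\qquad(\chi\in V_h).
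$$
The matrix of $\|L_hu\|^2$ is the spatial penalty matrix $R_1^\top R_0^{-1}R_1$ of ASV. On $\mathbb V$ set
$$
P(u,v)=\lambda_S(L_hu,L_hv)+\lambda_T(u_{tt},v_{tt}),\qquad a(u,v)=\int uv\,d\mu+P(u,v).
$$
The normalized smoothing parameters are $\lambda_{S,\nu}=\lambda_S/\nu$ and $\lambda_{T,\nu}=\lambda_T/\nu$.

The ST-PDE estimator $\hat f$ minimizes $\sum_i(z_i-v(x_i))^2+P(v,v)$ over $\mathbb V$. When $a$ is positive definite, the *equivalent kernel* $g_x\in\mathbb V$ is defined by $a(g_x,v)=v(x)$ for all $v\in\mathbb V$. Then
$$
\hat f(x)=\sum_ig_x(x_i)z_i,\qquad s^2(x):=\operatorname{Var}\hat f(x)=\sigma^2\sum_ig_x(x_i)^2 .
$$
The vector of fitted values $S\mathbf z$ is unique even if $a$ is singular.

### 3.3 Model with covariates

With covariates $\mathbf w_i\in\mathbb R^q$, the rows of a matrix $W$, the model is
$$
z_i=\mathbf w_i^\top\boldsymbol\beta+f(x_i)+\varepsilon_i. \tag{3.1}
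$$
The pair $(\hat{\boldsymbol\beta},\hat f)$ minimizes $\sum_i(z_i-\mathbf w_i^\top\boldsymbol\beta-v(x_i))^2+P(v,v)$. We let $\hat\sigma^2$ be the residual sum of squares divided by $\nu-q-\operatorname{tr}S$. The case $q=0$ is (2.1).

## 4 Asymptotic properties

Fix a constant $A\ge1$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and a threshold $\delta_0\in(0,1]$ depend only on $A$, $\Omega$, $L$ and the mesh regularity constants. In statements about limits, the implied constants may also depend on the other quantities held fixed.

**Assumption 2 (on a set $U\subset D$).** For some $\delta\in(0,\delta_0]^2$, $k>0$ and $\Gamma\ge1$:

(a) $\lambda_S=\rho\delta_S^4$ and $\lambda_T=\rho\delta_T^4$, where $\rho=k/(\delta_S^2\delta_T)$;

(b) $k\le\mu(Q(x))\le\Gamma k$ for all $x\in U$;

(c) $h\le A\delta_S/\sqrt\Gamma$ and $\tau\le A\delta_T/\sqrt\Gamma$.

Part (a) reparametrizes the smoothing parameters and part (c) asks for a fine enough mesh. When $U=D$, part (b) only requires that no window be empty, since one can take $k=\nu_-(\delta)$ and $\Gamma=\nu_+(\delta)/\nu_-(\delta)$. In Theorems 1 and 2 the imbalance $\Gamma$ may be arbitrarily large.

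### 4.1 Consistency and optimal rates

Put
$$
b_\delta=R_S\delta_S^2+R_T\delta_T^2,\qquad r_O=\inf_{\delta\in(0,\delta_0]^2}\Big\{b_\delta+\frac{\sigma}{\sqrt{\nu_-(\delta)}}\Big\}\in(0,\infty].
$$

**Theorem 1.** *Consider model (2.1).*

*(i) If Assumption 2 holds on $D$, then $\hat f$ is unique and, for all $f\in\mathcal F$ and $x\in D$,*
$$
|\mathbb E\hat f(x)-f(x)|\lesssim b_\delta,\qquad s^2(x)\lesssim\sigma^2/k .
$$
*For Gaussian errors, also $\mathbb E\|\hat f-f\|_\infty^2\lesssim b_\delta^2+\sigma^2\log(NM)/k$.*

*(ii) For every pattern with $r_O<\infty$ there are $\lambda_S,\lambda_T$, determined by the pattern and by $R_S/\sigma$ and $R_T/\sigma$, such that $\operatorname{Risk}(\hat f)\lesssim r_O^2$ for all meshes satisfying the corresponding condition (c).*

*(iii) For Gaussian errors, every pattern and every estimator $\tilde f$, we have $\operatorname{Risk}(\tilde f)\gtrsim\min(r_O,R_S,R_T)^2$.*

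Thus ST-PDE is minimax up to a constant whenever $r_O\le\min(R_S,R_T)$. For the remaining patterns, no estimator has risk of smaller order than $\min(R_S,R_T)^2$.

**Corollary 1.** *Fix $R_S,R_T,\sigma$ and consider any sequence of patterns. If $\sup_{x\in D}\min_i|x-x_i|\to0$, then $\operatorname{Risk}(\hat f)\to0$ for suitable smoothing parameters and meshes. Otherwise, under Gaussian errors, no sequence of estimators has vanishing risk.*

As an example, take $n$ quasi-uniform sites and $m$ equispaced instants. Delete all data in a cylinder inside $D$ of radius $\ell_S$ and duration $\ell_T$. Suppose that $\delta_1=\max\{n^{-1/2},m^{-1},\min(\ell_S,\ell_T)\}\to0$, with $R_S,R_T,\sigma$ fixed. Restricting the infimum to $\delta_S=\delta_T$ changes $r_O$ by a bounded factor. Then $\nu_-=0$ below a multiple of $\delta_1$, and $\nu_-\asymp nm\bar\delta^3$ above a larger multiple. Since $\nu_-$ is monotone,
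$$
r_O\asymp(nm)^{-2/7}+n^{-1}+m^{-2}+\min(\ell_S,\ell_T)^2 .
$$
The first term is the classical rate of Stone (1980). The cost of the gap depends only on its thinner dimension.

### 4.2 Asymptotic normality

Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *In model (2.1), let Assumption 2 hold on $D$, $f\in\mathcal F$ and $\mathbb E|\varepsilon_1|^3<\infty$. Put $\Gamma_*=\Gamma\log^3(e\Gamma)$. Then $s^2(x)\gtrsim\sigma^2/(\Gamma_*k)$ for all $x\in D$, and*
$$
\sup_{x\in D}\sup_{u\in\mathbb R}\Big|\mathbb P\Big(\frac{\hat f(x)-f(x)}{s(x)}\le u\Big)-\Phi(u)\Big|\lesssim\sqrt{\Gamma_*}\,\Big(\frac{\mathbb E|\varepsilon_1|^3}{\sigma^3\sqrt k}+\frac{\sqrt k\,b_\delta}{\sigma}\Big).
$$

The next theorem assumes nothing about the pattern outside a fixed region.

**Theorem 3.** *In model (2.1), let Assumption 2 hold on a fixed relatively open set $U\subset D$, with $\Gamma$ fixed, $k\to\infty$ and $\bar\delta\log\nu\to0$. Fix distinct points $y_1,\dots,y_J\in U$ and a field $f$. Suppose that either*

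*(i) $f\in\mathcal F$ and $k\bar\delta^4\to0$; or*

*(ii) the $y_j$ are interior points of $D$, $f$ is bounded on $D$ and $C^4$ near each $y_j$, and $k(\bar\delta^8+h^2|\log h|)\to0$.*

*Then $\hat f$ is eventually unique, $s^2(y_j)\asymp\sigma^2/k$, and*
$$
\Big(\frac{\hat f(y_j)-f(y_j)}{s(y_j)}\Big)_{j=1}^J\xrightarrow{d}\mathcal N_J(0,I). \tag{4.1}
$$

To compare with ASV, let $\lambda_{S,\nu}=\lambda_{T,\nu}=\lambda$ and $\rho\asymp\nu$, so that a fixed share of the data is evenly spread over $U$. Then $k\asymp\nu\lambda^{3/4}$. On fine meshes, case (ii) applies when
$$
\lambda\nu^{4/3}\to\infty\qquad\text{and}\qquad\lambda=o(\nu^{-4/11}).
$$
The first condition says that the variance, of order $1/k$, vanishes. The second is weaker than the condition $\lambda=o(\nu^{-1/2})$ of ASV, and it is sharp.

**Proposition 1.** *Let $\Omega=(0,1)^2$, $L=-\Delta$ and $f(\mathbf p,t)=t^4$. Let the $x_i$ be the centres of $\nu$ congruent cubes partitioning $D$. Take $\lambda_{S,\nu}=\lambda_{T,\nu}=\nu^{-4/11}$, $h|\log h|^{1/2}=o(\nu^{-4/11})$ and $\tau=o(\nu^{-1/11})$. At every interior point $y$,*
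$$
\mathbb E\hat f(y)-f(y)=-(24+o(1))\,\nu^{-4/11},\qquad s(y)\asymp\nu^{-4/11},
$$
*and (4.1) fails.*

### 4.3 Regression coefficients

We use the covariate model of Heckman (1986) and Rice (1986).

**Assumption 3.** $\mathbf w_i=\bar{\mathbf w}(x_i)+\boldsymbol\eta_i$, where the $\boldsymbol\eta_i$ are i.i.d. and independent of the errors, with mean zero and nonsingular covariance $\Sigma$. The field $f$ and the components of $\bar{\mathbf w}$ belong to $\mathcal F$, for fixed $R_S,R_T$.

**Theorem 4.** *In model (3.1), let Assumption 3 hold and consider any sequence of patterns with $\nu\to\infty$. Suppose that*
$$
\pi_\nu:=\lambda_{S,\nu}+\lambda_{T,\nu}+h^4+\tau^4\to0,\qquad\min\big\{NM,\ \lambda_{S,\nu}^{-1/2}\lambda_{T,\nu}^{-1/4}\big\}=o(\nu). \tag{4.2}
$$
*Then $\hat{\boldsymbol\beta}$ and $\hat\sigma^2$ are consistent. If also $\pi_\nu=o(\nu^{-1/2})$, then*
$$
\sqrt\nu(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}\mathcal N_q(0,\sigma^2\Sigma^{-1}).
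$$
*Moreover, the hypotheses of Theorem 3 imply (4.2). Under those hypotheses and Assumption 3, (4.1) holds in model (3.1), also with $\hat\sigma$ in place of $\sigma$.*

For Gaussian errors this limiting covariance is efficient. Indeed, the submodel $(\boldsymbol\beta+\mathbf u,\ f-\mathbf u^\top\bar{\mathbf w})$ is a Gaussian linear regression on the $\boldsymbol\eta_i$, with information $\Sigma/\sigma^2$ per observation.

## 5 Discussion and future research directions

The results settle the growing-basis question of ASV for meshes at least as fine as the smoothing bandwidths. They also justify Wald intervals in observed regions when other parts of the domain are never observed.

Some restrictions remain. Theorems 1–3 do not cover coarser meshes, so the fixed-basis theorem of ASV is not a special case of them. The global bounds need the true field to satisfy the Neumann condition, although Theorem 3(ii) does not. Theorem 4 uses a specific covariate model, whereas ASV condition on the covariates. The smoothing parameters are deterministic, and their selection by generalized cross validation is not analysed. Curved boundaries and the parabolic penalty of ASV are also left open.

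---

# Supplementary material

## S1 Standard facts

**Finite elements** (Brenner and Scott, 2008, Chapter 4). Let $I_h$ be nodal interpolation. On each triangle, $\|\nabla\chi\|\lesssim h^{-1}\|\chi\|$ for $\chi\in V_h$, in $L^1$ and $L^2$. On each triangle we also have $\|u-I_hu\|+h\|\nabla(u-I_hu)\|\lesssim h^2\|\nabla^2u\|$, in $L^2$ and $L^\infty$. For $h\le1/2$, the discrete Sobolev inequality gives $\|\chi\|_\infty\lesssim|\log h|^{1/2}\|\chi\|_{H^1(\Omega)}$.

**B-splines** (Schumaker, 2007, Chapters 4 and 6). The $\varphi_j$ are nonnegative, sum to one and satisfy $|\varphi_j''|\lesssim\tau^{-2}$. The Greville points $\xi_j\in\operatorname{supp}\varphi_j$ satisfy $\sum_j\xi_j\varphi_j(t)=t$. The $j$th coefficient of a spline is bounded by a constant times the maximum modulus of the spline on $\operatorname{supp}\varphi_j$. There is a linear map $\Pi:C(T)\to\mathcal S_\tau$ with
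$$
\|\Pi u\|_\infty\lesssim\|u\|_\infty,\qquad\|(u-\Pi u)^{(i)}\|_\infty\lesssim\tau^{j-i}\|u^{(j)}\|_\infty\quad(i=0,2;\ j=2,4).
$$

**The domain.** Write $B_r=B_r(\mathbf p)$ for the part of $\Omega$ within distance $r$ of $\mathbf p\in\overline\Omega$. There are $r_0>0$ and $\Lambda\ge2$ such that, for $r\le r_0$, we have $|B_r|\asymp r^2$ and
$$
\|u-\bar u\|_{L^2(B_{2r})}\lesssim\|\nabla u\|_{L^1(B_{\Lambda r})}, \tag{S1}
$$
where $\bar u$ is the mean over $B_{2r}$. This is the Sobolev–Poincaré inequality, transported by bi-Lipschitz boundary charts. We take $\delta_0\le r_0/\Lambda$.

**A net.** Let $Y\subset D$ be a maximal set with mutual $d$-distances greater than $1/2$. The sets $Q(y,1/2)$, $y\in Y$, cover $D$. The sets $Q(y,1/4)$ are disjoint and have volume of order $\delta_S^2\delta_T$. Hence $|Y|\lesssim(\delta_S^2\delta_T)^{-1}$, and $Q(x,\ell)$ contains $O(\ell^3)$ points of $Y$ for $\ell\ge1$.

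## S2 Decay of the equivalent kernel

In this section $\mu$ may be any finite measure on $D$. Put $|v|_\delta=\delta_S^2\|L_hv\|+\delta_T^2\|v_{tt}\|$. The first lemma replaces $H^2$ elliptic regularity, which fails at re-entrant corners.

**Lemma 1.** *For all $\delta\in(0,\delta_0]^2$, all $h,\tau$ and all $v\in\mathbb V$,*
$$
\int_D\big(\operatorname{osc}_{Q(x)}v\big)^2dx+\delta_S^2\|\nabla v\|^2+\delta_T^2\|v_t\|^2\lesssim|v|_\delta^2+\|v\|\,|v|_\delta+\bar\delta^2\|v\|^2 .
$$

*Proof. Step 1: decay of the spatial energy.* For $u\in V_h$ let $F=|L_hu|+|\nabla u|+|u|$. Then
$$
\Big|\int_\Omega K\nabla u\cdot\nabla\chi\Big|\lesssim\int_\Omega F|\chi|\qquad(\chi\in V_h). \tag{S2}
$$
Fix a centre in $\overline\Omega$ and put $e(r)=\int_{B_r}|\nabla u|^2$. We show that, for some fixed $\alpha\in(0,1)$,
$$
e(r)\lesssim(r/R)^{2\alpha}\big(e(R)+R^2\|F\|^2_{L^2(B_R)}\big)\qquad(0<r\le R\le r_0). \tag{S3}
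$$

Let $4h\le r\le r_0$. Take a cutoff $0\le\zeta\le1$ equal to one within distance $4r/3$ of the centre and to zero beyond $5r/3$, with $|\nabla\zeta|\lesssim1/r$. Set $\chi=I_h(\zeta(u-\bar u))$.

On each triangle $\zeta$ varies by $O(h/r)$. The inverse inequality therefore gives $\|\chi\|\lesssim\|u-\bar u\|$ and $\|\nabla\chi\|\lesssim\|\nabla u\|+r^{-1}\|u-\bar u\|$ there. Also $\chi=u-\bar u$ on triangles meeting $B_r$, and $\chi=0$ on triangles not contained in $\overline{B_{2r}}$. So (S2) yields
$$
e(r)\lesssim e(2r)-e(r)+r^{-2}\|u-\bar u\|^2_{L^2(B_{2r})}+r^2\|F\|^2_{L^2(B_{2r})}.
$$
For $\kappa\in(0,1)$, split the right side of (S1) at radius $\kappa r$ and apply the Cauchy–Schwarz inequality:
$$
r^{-2}\|u-\bar u\|^2_{L^2(B_{2r})}\lesssim e(\Lambda r)-e(\kappa r)+\kappa^2e(\kappa r).
$$
Hence, with $C$ independent of $\kappa$,
$$
e(\kappa r)\le C\{e(\Lambda r)-e(\kappa r)\}+C\kappa^2e(\kappa r)+Cr^2\|F\|^2_{L^2(B_{\Lambda r})}.
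$$
Fixing $\kappa$ with $C\kappa^2\le1/2$ gives
$$
e(\kappa r)\le\frac{C}{C+1/2}\,e(\Lambda r)+r^2\|F\|^2_{L^2(B_{\Lambda r})}.
$$
Iterate along the radii $(\kappa/\Lambda)^jR$ until they fall below $4\Lambda h$. For $r\le r'\le4\Lambda h$ we have $e(r)\lesssim(r/r')^2e(r')$. Indeed, $\nabla u$ is piecewise constant, and a triangle meeting $B_{r'/2}$ meets $B_{r'}$ in an area of order $r'^2$. This proves (S3).

*Step 2: oscillation on a window.* Define $F$ from $v(\cdot,t)$ at each time, and let
$$
H=\delta_S^2|\nabla v|^2+\delta_S^4F^2+\delta_S^2\delta_T^2|\nabla v_t|^2+\delta_T^2v_t^2 .
$$
For $x=(\mathbf p,t)$ put $I=[t-\delta_T,t+\delta_T]\cap T$, $B^*=B_{(\Lambda+1)\delta_S}(\mathbf p)$ and $X(x)=(\delta_S^2\delta_T)^{-1}\int_{B^*\times I}H$.

Take $\mathbf p'\in\overline\Omega$ with $|\mathbf p'-\mathbf p|\le\delta_S$. Let $e_j(t')$ be the energy of $v(\cdot,t')$ on $B_{2^{-j}\Lambda\delta_S}(\mathbf p')$. We have $|e_j'|\le2e_j^{1/2}\|\nabla v_t\|_{L^2(B^*)}$. Thus (S3) with $R=\Lambda\delta_S$ gives
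$$
\sup_Ie_j\le\delta_T^{-1}\int_Ie_j+\int_I|e_j'|\lesssim2^{-\alpha j}X(x).
$$
By (S1), the means of $v(\cdot,t')$ over $B_{2^{1-j}\delta_S}(\mathbf p')$ and $B_{2^{-j}\delta_S}(\mathbf p')$ differ by $O(e_j^{1/2})$. Likewise, the mean over $B_{2\delta_S}(\mathbf p')$ differs by $O(e_0^{1/2})$ from the mean $\bar v(t')$ over $B_{\delta_S}(\mathbf p)$. Summing over $j$ gives $|v(\mathbf p',t')-\bar v(t')|\lesssim X(x)^{1/2}$ for $t'\in I$.

Moreover $\operatorname{osc}_I\bar v\le\int_I|\bar v'|\lesssim X(x)^{1/2}$. So $(\operatorname{osc}_{Q(x)}v)^2\lesssim X(x)$, and $\int_DX\lesssim\int_DH$ by Fubini's theorem.

*Step 3: the integral of $H$.* Taking $\chi=u$ in (S2) gives
$$
\|\nabla v\|^2\lesssim\|L_hv\|\|v\|+\|v\|^2,\qquad\text{and so}\qquad\|F\|\lesssim\|L_hv\|+\|v\|.
$$
The inequality $\|u'\|^2\lesssim\|u\|\|u''\|+\|u\|^2$ on $T$ gives $\|v_t\|^2\lesssim\|v\|\|v_{tt}\|+\|v\|^2$.

For the mixed derivative, expand $v=\sum_iv_i(t)\chi_i$ in an $L^2$-orthonormal eigenbasis of the form $\int K\nabla u\cdot\nabla\chi$ on $V_h$, with eigenvalues $\vartheta_i\ge0$. By (S2), $\sum_i\vartheta_i^2\|v_i\|^2\lesssim\|F\|^2$. Therefore
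$$
\|\nabla v_t\|^2\lesssim\sum_i\vartheta_i\big(\|v_i\|\|v_i''\|+\|v_i\|^2\big)\lesssim\|F\|\|v_{tt}\|+\|\nabla v\|^2 .
$$
These estimates bound $\int_DH$ by the right side of the lemma. □

**Lemma 2.** *Suppose that $\delta\in(0,\delta_0]^2$, that Assumption 2(a) holds, and that $\mu(Q(x))\ge k$ for all $x\in D$. For all $h,\tau$ and $v\in\mathbb V$,*
$$
\rho\big(\|v\|^2+\delta_S^2\|\nabla v\|^2+\delta_T^2\|v_t\|^2\big)+k\sum_{y\in Y}\sup_{Q(y,1/2)}v^2\lesssim a(v,v).
$$
*In particular, $k\|v\|_\infty^2\lesssim a(v,v)$.*

*Proof.* For each $x$,
$$
v(x)^2\le\frac2k\int_{Q(x)}v^2d\mu+2\big(\operatorname{osc}_{Q(x)}v\big)^2 .
$$
Integrating and using Lemma 1,
$$
\|v\|^2\lesssim\rho^{-1}\int v^2d\mu+|v|_\delta^2+\|v\||v|_\delta+\delta_0^2\|v\|^2 .
$$
For small $\delta_0$ the last term is absorbed on the left, and Young's inequality handles the one before it. As $\rho|v|_\delta^2\le2P(v,v)$, we get $\rho\|v\|^2\lesssim a(v,v)$. Lemma 1 then bounds the derivative terms.

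Finally, $\sup_{Q(y,1/2)}|v|\le|v(x)|+\operatorname{osc}_{Q(x)}v$ for $x\in Q(y,1/4)$. Square, average over $Q(y,1/4)$, sum over $y$, and apply Lemma 1 again. □

**Lemma 3.** *Let Assumption 2 hold on $D$. There is a constant $\theta>0$ such that, for all $x,y\in D$,*
$$
|g_x(y)|\lesssim k^{-1}e^{-\theta d(x,y)},\qquad\int e^{2\theta d(x,\cdot)}g_x^2\,d\mu\lesssim k^{-1},
$$
$$
\lambda_S\|L_hg_x\|_{L^1}\lesssim\delta_S^2,\qquad\lambda_T\|\partial_{tt}g_x\|_{L^1}\lesssim\delta_T^2 .
$$
*Neither $\theta$ nor the implied constants depend on $\Gamma$.*

*Proof. Step 1: a weight satisfying the Neumann condition.* Let $x=(\mathbf p_0,t_0)$ and
$$
\gamma_T(t)=\big(1+(t-t_0)^2/\delta_T^2\big)^{1/2},\qquad\gamma_0(\mathbf p)=\big(1+|\mathbf p-\mathbf p_0|^2/\delta_S^2\big)^{1/2}.
$$
Take a smooth $\zeta$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. Summing over the corners $\mathbf v$ of $\Omega$, set
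$$
\gamma_1(\mathbf p)=\gamma_0(\mathbf p)+\sum_{\mathbf v}\zeta(|\mathbf p-\mathbf v|/\delta_S)\big(\gamma_0(\mathbf v)-\gamma_0(\mathbf p)\big).
$$
For small $\delta_0$, the function $\gamma_1$ is constant within distance $\delta_S$ of each corner. It satisfies $|\nabla^j\gamma_1|\lesssim\delta_S^{-j}$ for $j=1,2,3$.

On an edge with inward normal $\mathbf n$, use arclength $u_1$ and inward distance $u_2$ as coordinates. Let $G(u_1)$ be the value of $(\mathbf n\cdot K\nabla\gamma_1)/(\mathbf n\cdot K\mathbf n)$ on the edge, and consider the correction
$$
u_2\,\zeta\big(u_2/(\kappa\delta_S)\big)\,G(u_1).
$$
The function $G$ vanishes within $\delta_S$ of the ends of the edge. So, for a small fixed $\kappa$, the support of the correction meets $\partial\Omega$ only in that edge.

Subtracting all corrections from $\gamma_1$ gives $\gamma_S\in C^2(\overline\Omega)$ with
$$
|\gamma_S-\gamma_0|\lesssim1,\qquad|\nabla^j\gamma_S|\lesssim\delta_S^{-j}\ \ (j=1,2),\qquad K\nabla\gamma_S\cdot\mathbf n=0\ \text{ on }\partial\Omega .
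$$

For $|\theta|\le1$ put $\omega_S=e^{\theta\gamma_S}$, $\omega_T=e^{\theta\gamma_T}$ and $\omega=\omega_S\omega_T$. Let $E_Su=I_h(\omega_Su)$, and let $E_T$ multiply the $j$th spline coefficient by $\omega_T(\xi_j)$. Set $E_\theta=E_S\otimes E_T$, so that $E_\theta^{-1}=E_{-\theta}$. Define
$$
\mathcal Av=\big(v,\ \lambda_S^{1/2}L_hv,\ \lambda_T^{1/2}v_{tt}\big)\in L^2(\mu)\times L^2(D)\times L^2(D),
$$
so that $a(u,v)=\langle\mathcal Au,\mathcal Av\rangle$. The next three steps prove that, for small $|\theta|$,
$$
\|\omega^{-1}\mathcal AE_\theta v-\mathcal Av\|\lesssim|\theta|\,\|\mathcal Av\|\qquad(v\in\mathbb V). \tag{S4}
$$

*Step 2: the data term.* By (c), the relative variation of $\omega$ on the support of a basis function is $O(|\theta|\Gamma^{-1/2})$. Coefficients are bounded by local maxima, so
$$
|\omega^{-1}E_\theta v-v|(y)\lesssim|\theta|\,\Gamma^{-1/2}\sup_{Q(y,4A)}|v|. \tag{S5}
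$$
Each set $Q(y,1/2)$ has mass at most $\Gamma k$. By Lemma 2, the squared $L^2(\mu)$ norm of the left side is $O(\theta^2a(v,v))$. The same local argument in each variable gives
$$
\|\omega_S^{-1}E_Su-u\|\lesssim|\theta|\|u\|\quad(u\in V_h),\qquad\|\omega_T^{-1}E_Tu-u\|\lesssim|\theta|\|u\|\quad(u\in\mathcal S_\tau). \tag{S6}
$$

*Step 3: the spatial penalty.* For $u,\chi\in V_h$ let $Z=\delta_S^{-1}\|\nabla u\|+\delta_S^{-2}\|u\|$. Write $E_Su=\omega_Su+e_1$ and $E_S^{-1}\chi=\omega_S^{-1}\chi+e_2$. Since $u$ and $\chi$ are linear on each triangle, the interpolation and inverse estimates give
$$
\|\omega_S^{-1}e_1\|+\|\omega_S^{-1}\nabla e_1\|\lesssim|\theta|hZ,\qquad\|\omega_Se_2\|+\|\omega_S\nabla e_2\|\lesssim|\theta|\delta_S^{-1}\|\chi\|.
$$
Also $\|\omega_SE_S^{-1}\chi\|+\|\omega_S\nabla E_S^{-1}\chi\|\lesssim h^{-1}\|\chi\|$. Hence $\mathcal B(e_1,E_S^{-1}\chi)$ and $\mathcal B(\omega_Su,e_2)$ are both $O(|\theta|Z\|\chi\|)$. Next,
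$$
\begin{aligned}
\mathcal B(\omega_Su,\omega_S^{-1}\chi)-\mathcal B(u,\chi)={}&\theta\int uK\nabla\gamma_S\cdot\nabla\chi-\theta\int\chi K\nabla u\cdot\nabla\gamma_S\\
&+\int u\chi\big(\theta\,\mathbf b\cdot\nabla\gamma_S-\theta^2K\nabla\gamma_S\cdot\nabla\gamma_S\big).
\end{aligned}
$$
Because $K\nabla\gamma_S\cdot\mathbf n=0$, the first integral equals $-\int\chi\operatorname{div}(uK\nabla\gamma_S)$. So every term is $O(|\theta|Z\|\chi\|)$, and
$$
|\mathcal B(E_Su,E_S^{-1}\chi)-\mathcal B(u,\chi)|\lesssim|\theta|Z\|\chi\|.
$$

Let $u^*=E_S^{-1}L_hE_Su$. Then $\mathcal B(E_Su,E_S^{-1}\chi)=(E_Su^*,E_S^{-1}\chi)$. By (S6) for $\pm\theta$, this equals $(u^*,\chi)+O(|\theta|\|u^*\|\|\chi\|)$. Thus $\|u^*-L_hu\|\lesssim|\theta|(\|u^*\|+Z)$. Absorbing for small $|\theta|$ and using (S6) again,
$$
\|\omega_S^{-1}L_hE_Su-L_hu\|\lesssim|\theta|\big(\|L_hu\|+\delta_S^{-1}\|\nabla u\|+\delta_S^{-2}\|u\|\big). \tag{S7}
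$$

*Step 4: the temporal penalty.* Fix $u\in\mathcal S_\tau$ and $t\in T$, and let $I_t=[t-4\tau,t+4\tau]\cap T$. Subtracting the tangent line at $t$ shows that the coefficients of $u$ active at $t$ are
$$
u(t)+u'(t)(\xi_j-t)+O\big(\tau^{3/2}\|u''\|_{L^2(I_t)}\big).
$$
Multiplying by $\omega_T(\xi_j)-\omega_T(t)$ gives the corresponding coefficients of $E_Tu-\omega_T(t)u$:
$$
\omega_T'(t)u(t)(\xi_j-t)+O\Big(|\theta|\omega_T(t)\tau^2\big\{\delta_T^{-2}|u(t)|+\delta_T^{-1}|u'(t)|+\tau^{-1/2}\|u''\|_{L^2(I_t)}\big\}\Big).
$$
The leading terms are the coefficients of an affine function, so they do not affect the second derivative at $t$. Using $|\varphi_j''|\lesssim\tau^{-2}$, squaring and integrating in $t$,
$$
\|\omega_T^{-1}(E_Tu)''-u''\|\lesssim|\theta|\big(\|u''\|+\delta_T^{-1}\|u'\|+\delta_T^{-2}\|u\|\big). \tag{S8}
$$
Now apply (S7) or (S8) in one variable and (S6) in the other. By (a) and Lemma 2, both penalty components in (S4) are $O(|\theta|\|\mathcal Av\|)$. This proves (S4).

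*Step 5: conclusion.* Fix a small $\theta>0$ and let $v=E_\theta g_x$. By (S4) for $\pm\theta$,
$$
(E_\theta v)(x)=a(g_x,E_\theta v)=\langle\omega\mathcal AE_{-\theta}v,\ \omega^{-1}\mathcal AE_\theta v\rangle\ge\tfrac12a(v,v).
$$
Since $\omega(x)\lesssim1$, (S5) and Lemma 2 give $|(E_\theta v)(x)|\lesssim\|v\|_\infty\lesssim(a(v,v)/k)^{1/2}$. Hence $a(v,v)\lesssim1/k$ and $\|v\|_\infty\lesssim1/k$.

Using (S4) and (S5) for $-\theta$, we obtain $\|\omega\mathcal Ag_x\|^2\lesssim1/k$ and $\|\omega g_x\|_\infty\lesssim1/k$. As $\omega\gtrsim e^{\theta d(x,\cdot)}$, the first two claims follow. The last two follow from the Cauchy–Schwarz inequality and $\|\omega^{-1}\|^2\lesssim\delta_S^2\delta_T=k/\rho$. □

Since $\int e^{-\theta d(x,\cdot)}d\mu\lesssim\Gamma k$, Lemma 3 also gives
$$
\int_{d(x,\cdot)\ge\ell}|g_x|\,d\mu\lesssim\sqrt\Gamma\,e^{-\theta\ell/2}\quad(\ell\ge0),\qquad\|g_x\|_{L^1}\lesssim1/\rho . \tag{S9}
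$$

## S3 Proofs of asymptotic results

**Proof of Theorem 1.** (i) Lemma 2 gives uniqueness and Lemma 3 gives the variance bound. For any $v\in\mathbb V$, the definition of $g_x$ shows that the bias is
$$
\int g_xf\,d\mu-f(x)=\int g_x(f-v)\,d\mu+(v-f)(x)-P(g_x,v). \tag{S10}
$$
Take $v=I_h\Pi f$. Then
$$
\|f-v\|_\infty\lesssim R_Sh^2+R_T\tau^2,\qquad\|v_{tt}\|_\infty\lesssim R_T,\qquad|(L_hv,\chi)|\lesssim R_S\|\chi\|_{L^1}\quad(\chi\in\mathbb V). \tag{S11}
$$
For the last bound, fix a time. The function $u=(\Pi f)(\cdot,t)$ satisfies the Neumann condition and has $C^2$ norm $O(R_S)$. So
$$
\mathcal B(I_hu,\chi)=(Lu,\chi)+\mathcal B(I_hu-u,\chi)=O\big(R_S\|\chi\|_{L^1}+R_Sh\|\nabla\chi\|_{L^1}\big),
$$
and the inverse inequality applies.

By Lemma 3 and (S9), expression (S10) is $O(\sqrt\Gamma(R_Sh^2+R_T\tau^2)+b_\delta)$. This is $O(b_\delta)$ by (c).

Each basis coefficient is a linear functional on $\mathbb V$ bounded by a constant times $\|v\|_\infty$. By Lemma 2, its representer $g$ with respect to $a$ satisfies $\int g^2d\mu\le a(g,g)\lesssim1/k$. So each coefficient of $\hat f-\mathbb E\hat f$ has variance $O(\sigma^2/k)$. The sup norm is at most the largest absolute coefficient, and the Gaussian maximal inequality gives the last claim.

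(ii) Choose $\delta$ attaining $r_O$ within a factor of two. Apply (i) with $k=\nu_-(\delta)$ and $\Gamma=\nu_+(\delta)/\nu_-(\delta)$.

(iii) Let $r=\frac13\min(r_O,\delta_0^2R_S,\delta_0^2R_T)$, $\delta_S=(r/R_S)^{1/2}$ and $\delta_T=(r/R_T)^{1/2}$. Then $b_\delta=2r$, so $\sigma/\sqrt{\nu_-(\delta)}\ge r$. Some window therefore holds at most $\sigma^2/r^2$ observations.

By the interior cone condition, this window contains a cylinder of radius comparable to $\delta_S$ and duration $\delta_T$, whose base lies in $\Omega$. For a small fixed $\kappa\le1$, a rescaled smooth bump $f_1$ of height $\kappa r$ supported in this cylinder belongs to $\mathcal F$. The Kullback–Leibler divergence between the laws of the data under $f_1$ and under $0$ is at most $1/2$. The two-point bound (Tsybakov, 2009, Theorem 2.2), applied at the peak of the bump, gives $\operatorname{Risk}(\tilde f)\gtrsim r^2$. □

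**Proof of Corollary 1.** Let $r=\sup_x\min_i|x-x_i|$. If $r\to0$, take $\delta_S=\delta_T=\sqrt r$. Each window contains at least a multiple of $r^{-3/2}$ disjoint closed balls of radius $r$, each holding an observation. So $r_O\to0$, and Theorem 1(ii) applies.

Conversely, vanishing risk forces $r_O\to0$ by Theorem 1(iii). There are then bandwidths tending to zero with no empty window, so $r\to0$. □

**Proof of Theorem 2.** Taking $v=1$ in the definition of $g_x$ gives
$$
\int g_x\,d\mu=1-\lambda_S(L_hg_x,c)=1+O(\delta_S^2)\ge1/2
$$
for small $\delta_0$. By (S9), there is $\ell\asymp\log(e\Gamma)$ with $\int_{Q(x,\ell)}g_x\,d\mu\ge1/4$. Since $\mu(Q(x,\ell))\lesssim\ell^3\Gamma k$, the Cauchy–Schwarz inequality gives
$$
\int g_x^2\,d\mu\gtrsim1/(\Gamma_*k). \tag{S12}
$$
The Berry–Esseen inequality bounds the Kolmogorov distance between the law of $\sum_ig_x(x_i)\varepsilon_i/s(x)$ and $\Phi$ by a constant times
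$$
\frac{\mathbb E|\varepsilon_1|^3}{\sigma^3}\cdot\frac{\|g_x\|_\infty}{(\int g_x^2d\mu)^{1/2}}\lesssim\frac{\mathbb E|\varepsilon_1|^3}{\sigma^3}\sqrt{\frac{\Gamma_*}k}.
$$
The bias shifts the statistic by $O(b_\delta\sqrt{\Gamma_*k}/\sigma)$, and $\Phi$ is Lipschitz. □

The bound $O(b_\delta)$ for (S10) and the bound (S12) were derived for any finite measure satisfying Assumption 2 on $D$. The next proof uses this.

**Proof of Theorem 3.** Counting disjoint windows in $U$ shows that $\rho\lesssim\nu$. Once $k\ge1$, this gives $\delta_S^2\delta_T\gtrsim1/\nu$, and so $\lambda_S,\lambda_T\gtrsim\nu^{-3}$. Call a quantity *negligible* if it is $O(\nu^{-j})$ for every $j$.

*Step 1: a crude global bound.* We show that eventually
$$
\|v\|_\infty^2\lesssim\nu^3a(v,v)\qquad(v\in\mathbb V). \tag{S13}
$$

First, any $u\in H^1(\Omega)$ with $\mathcal B(u,\cdot)=0$ on $H^1(\Omega)$ is constant. We follow the proof of Theorem 8.1 in Gilbarg and Trudinger (2001). Suppose $u$ is not constant, and change its sign if needed so that $u_+=\operatorname{ess\,sup}u\in(0,\infty]$. For $0<l<u_+$ let $u_l=\max(u-l,0)$ and $G_l=\{l<u<u_+\}$. As $l\uparrow u_+$, the function $u_l$ is non-constant and vanishes on a set of measure bounded below. Testing with $u_l$, and using $c\ge0$ and the Sobolev–Poincaré inequality,
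$$
\|\nabla u_l\|^2\lesssim\|\nabla u_l\|\,|G_l|^{1/4}\|u_l\|_{L^4}\lesssim|G_l|^{1/4}\|\nabla u_l\|^2 .
$$
This contradicts $|G_l|\to0$.

Next, let $\bar u$ be the mean of $u\in V_h$ over $\Omega$. Testing with $\chi=1$ gives
$$
|\bar u|\int_\Omega c\lesssim\|L_hu\|+\|\nabla u\|. \tag{S14}
$$
We claim that $\|\nabla u\|\lesssim\|L_hu\|$ for small $h$. Otherwise there are $h_j\to0$ and $u_j\in V_{h_j}$ with $\|\nabla u_j\|=1$ and $\|L_{h_j}u_j\|\to0$. We may take the $u_j$ bounded in $H^1$, by subtracting means if $c\equiv0$ and by (S14) otherwise. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to some $u$ with $\mathcal B(u,\cdot)=0$. Now $\mathcal B(u_j,u_j)\to0=\mathcal B(u,u)$, and the lower order terms converge. Hence $\int K\nabla u\cdot\nabla u=\lim\int K\nabla u_j\cdot\nabla u_j>0$, contradicting the constancy of $u$.

Now write $v=\bar v(t)+v^0$, where $\bar v$ is the spatial mean. Recall that $L_h1=0$ if $c\equiv0$, and that $\|L_h1\|\le\|c\|$ in general. The claim and (S14) then give $\|v^0\|+\|L_hv^0\|\lesssim\|L_hv\|$. Lemma 2, for Lebesgue measure and $\delta=(\delta_0,\delta_0)$, gives $\|v^0\|_\infty\lesssim\|L_hv\|+\|v_{tt}\|$.

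There are two observed locations $x',x''$ whose times $t',t''$ differ by at least a fixed amount. Since $\|\bar v\|_\infty\lesssim|\bar v(t')|+|\bar v(t'')|+\|\bar v''\|$,
$$
\|v\|_\infty\lesssim|v(x')|+|v(x'')|+\|L_hv\|+\|v_{tt}\|.
$$
This proves (S13), and with it the uniqueness of $\hat f$.

*Step 2: comparison with a pattern without gaps.* Let $U_r$ be the set of points of $D$ within Euclidean distance $r$ of $\{y_1,\dots,y_J\}$. Fix $r$ with $U_{3r}\subset U$. Let $\mu'$ be the restriction of $\mu$ to $U_{2r}$, plus a mass $k$ at each point of $Y\setminus U_r$.

For large $\nu$, a window centred in $U_{3r/2}$ lies in $U_{2r}$, and every other window contains a point of $Y\setminus U_r$. Also, every window meeting $U_{2r}$ is centred in $U$. So $\mu'$ satisfies Assumption 2 on $D$, with larger fixed $\Gamma$ and $A$. It agrees with $\mu$ on $U_r$ and has total mass $O(\nu)$.

Let $y=y_j$, and let $g,g'$ be the kernels at $y$ for $\mu,\mu'$. By Lemma 3,
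$$
|a(g-g',v)|=\Big|\int g'v\,d(\mu'-\mu)\Big|\lesssim\nu\,e^{-\theta r/(2\bar\delta)}\|v\|_\infty .
$$
Taking $v=g-g'$ and using (S13) gives $\|g-g'\|_\infty\lesssim\nu^4e^{-\theta r/(2\bar\delta)}$. This is negligible because $\bar\delta\log\nu\to0$. Both kernels are therefore negligible outside any fixed neighbourhood of $y$.

Lemma 3, (S9) and (S12) for $\mu'$ now give
$$
\|g\|_\infty\lesssim1/k,\qquad\int|g|\,d\mu\lesssim1,\qquad\int g^2d\mu\asymp1/k, \tag{S15}
$$
and the covariances between different $y_j$ are negligible. The standardized weights $g(x_i)/s(y)$ are uniformly $O(k^{-1/2})$ and the errors are i.i.d. By the Lindeberg theorem and the Cramér–Wold device, (4.1) holds with $\mathbb E\hat f(y_j)$ in place of $f(y_j)$.

It remains to show that the bias is $o(k^{-1/2})$. Up to negligible terms, we may replace $(g,\mu)$ by $(g',\mu')$, and $f$ by any fixed bounded function equal to $f$ near $y$. In case (i) the bias is then $O(\bar\delta^2)$, which suffices.

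*Step 3: the bias in case (ii).* Drop the primes, and assume that $f\in C^4$ has compact support in the interior of $D$. Choose $\kappa$ so that $\mathcal B_\kappa=\mathcal B+\kappa(\cdot,\cdot)$ is coercive on $H^1(\Omega)$. Define projections $\mathcal R,\mathcal R^*$ onto $V_h$ by
$$
\mathcal B_\kappa(u-\mathcal Ru,\chi)=0=\mathcal B_\kappa(\chi,u-\mathcal R^*u)\qquad(\chi\in V_h).
$$
Let $\epsilon_h=h|\log h|^{1/2}$. Céa's lemma and the discrete Sobolev inequality, applied to $I_hu-\mathcal Ru$ and $I_hu-\mathcal R^*u$, give
$$
\|u-\mathcal Ru\|_\infty+\|u-\mathcal R^*u\|_\infty\lesssim\epsilon_h\|u\|_{C^2}.
$$
Let $L^*$ be the formal adjoint of $L$. For compactly supported $u\in C^2(\Omega)$ and $\chi\in V_h$, the definitions give
$$
(L_h\mathcal Ru,\chi)=\big(Lu+\kappa(u-\mathcal Ru),\chi\big),\qquad(L_h\chi,u)=(\chi,L^*u)+(L_h\chi+\kappa\chi,\ u-\mathcal R^*u).
$$

Take $v=\mathcal R\Pi f$ in (S10). Then $\|f-v\|_\infty\lesssim\epsilon_h+\tau^4$ and $\|f_{tt}-v_{tt}\|_\infty\lesssim\epsilon_h+\tau^2$. Also $\|L\Pi f-Lf\|_\infty\lesssim\tau^2$. Apply the first identity to $\Pi f$ and the second to $Lf$, and integrate by parts twice in time:
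$$
\begin{aligned}
(L_hg,L_hv)&=(g,L^*Lf)+O\big((\epsilon_h+\tau^2)(\|L_hg\|_{L^1}+\|g\|_{L^1})\big),\\
(g_{tt},v_{tt})&=(g,\partial_t^4f)+O\big((\epsilon_h+\tau^2)\|g_{tt}\|_{L^1}\big).
\end{aligned}
$$
By Lemma 3 and (S9),
$$
\int gf\,d\mu-f(y)=-\big(g,\ \lambda_SL^*Lf+\lambda_T\partial_t^4f\big)+O(\epsilon_h+\tau^2\bar\delta^2). \tag{S16}
$$
Since $\|g\|_{L^1}\lesssim1/\rho$, this is $O(\bar\delta^4+\epsilon_h)=o(k^{-1/2})$. □

**Proof of Proposition 1.** Take $\rho=\nu/2$ and $\delta_S^4=\delta_T^4=2\nu^{-4/11}$. Every window has volume between $\pi\bar\delta^3/4$ and $2\pi\bar\delta^3$. So Assumption 2 eventually holds on $D$ with bounded $\Gamma$ and $k\asymp\nu^{8/11}$, and $s(y)\asymp\nu^{-4/11}$. Let $g=g_y$. By (S16) and the decay of $g$, the bias is $-24\lambda_T\int_Dg+o(\nu^{-4/11})$.

We show that $\nu\int_Dg\to1$. Since $c=0$, we have $\int g\,d\mu=1$. Let $Q'(x)$ be the windows with both bandwidths equal to $\delta'=\nu^{-1/3}$. Then
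$$
\Big|1-\nu\int_Dg\Big|\le\nu\int_D\operatorname{osc}_{Q'(x)}g\,dx .
$$
As $a(g,g)=g(y)\lesssim1/k$, Lemma 2 gives $\|g\|^2+|g|_\delta^2\lesssim1/(k\rho)$. Lemma 1 at scale $\delta'$ then gives
$$
\int_D\big(\operatorname{osc}_{Q'(x)}g\big)^2dx\lesssim(\delta'/\bar\delta)^2/(k\rho).
$$
Use the Cauchy–Schwarz inequality on $Q(y,\ell)$ and the pointwise bound of Lemma 3 outside it:
$$
\Big|1-\nu\int_Dg\Big|\lesssim\ell^{3/2}\delta'/\bar\delta+e^{-\theta\ell/2}.
$$
Letting $\nu\to\infty$ and then $\ell\to\infty$ proves the bias formula. The statistic centred at its mean is asymptotically standard normal, by Step 2 of the previous proof. The standardized bias stays away from zero, so (4.1) fails. □

**Proof of Theorem 4.** *Step 1: the trace of $S$.* Let $\{v_j\}$ be an $a$-orthonormal basis of $\mathbb V$ modulo the null space of $a$. Then $S_{ii'}=\sum_jv_j(x_i)v_j(x_{i'})$, and
$$
\mathbf y^\top(I-S)\mathbf y=\min_{v\in\mathbb V}\Big\{\sum_i(y_i-v(x_i))^2+P(v,v)\Big\}\qquad(\mathbf y\in\mathbb R^\nu). \tag{S17}
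$$
So $0\le S\le I$ and $\operatorname{tr}S\le NM$. A second bound follows from a dimension count in the spirit of Birman and Solomyak (1967).

In this step only, set $\delta_S=\lambda_{S,\nu}^{1/4}$, $\delta_T=\lambda_{T,\nu}^{1/4}$ and $k=\nu\delta_S^2\delta_T$. Let $\mathbb V_0$ consist of the $v\in\mathbb V$ that vanish on $Y$. Lemma 2, for the measure with mass $k$ at each point of $Y$, gives
$$
k\|v\|_\infty^2\lesssim P(v,v)\le a(v,v)\qquad(v\in\mathbb V_0).
$$
Choose $\{v_j\}$ by extending an $a$-orthonormal basis of $\mathbb V_0$. The members in $\mathbb V_0$ satisfy $\sum_jv_j(x)^2\lesssim1/k$ at every $x$. There are at most $|Y|$ other members, and each contributes at most one to the trace. Thus, for every pattern,
$$
\operatorname{tr}S\lesssim\nu/k+|Y|\lesssim\lambda_{S,\nu}^{-1/2}\lambda_{T,\nu}^{-1/4}.
$$
By (4.2), $\operatorname{tr}S^2\le\operatorname{tr}S=o(\nu)$.

*Step 2: the coefficients.* Write $W=\bar W+\Xi$, where $\Xi$ has rows $\boldsymbol\eta_i^\top$, and let $\mathbf f=(f(x_i))_i$. If $\mathbf y$ is $\mathbf f$ or a column of $\bar W$, then (S11) and (S17) give
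$$
|(I-S)\mathbf y|^2\le\mathbf y^\top(I-S)\mathbf y\lesssim\nu\pi_\nu .
$$
Also $\mathbb E\,\Xi^\top S\Xi=(\operatorname{tr}S)\Sigma=o(\nu)$. The law of large numbers and the Cauchy–Schwarz inequality give $W^\top(I-S)W/\nu\to\Sigma$ in probability. So, with probability tending to one, $\hat{\boldsymbol\beta}$ is unique and
$$
\hat{\boldsymbol\beta}-\boldsymbol\beta=\{W^\top(I-S)W\}^{-1}W^\top(I-S)(\mathbf f+\boldsymbol\varepsilon).
$$
Here $\bar W^\top(I-S)\mathbf f=O(\nu\pi_\nu)$. The terms $\Xi^\top(I-S)\mathbf f$ and $\bar W^\top(I-S)\boldsymbol\varepsilon$ have second moments $O(\nu\pi_\nu)=o(\nu)$. The term $\Xi^\top S\boldsymbol\varepsilon$ has second moment $O(\operatorname{tr}S^2)=o(\nu)$. Therefore
$$
\hat{\boldsymbol\beta}-\boldsymbol\beta=\Sigma^{-1}\frac1\nu\sum_i\boldsymbol\eta_i\varepsilon_i+o_p(\nu^{-1/2})+O_p(\pi_\nu). \tag{S18}
$$
This gives the consistency and asymptotic normality of $\hat{\boldsymbol\beta}$.

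The residual vector differs from $\boldsymbol\varepsilon$ by $(I-S)\{\mathbf f-W(\hat{\boldsymbol\beta}-\boldsymbol\beta)\}-S\boldsymbol\varepsilon$. This difference has squared norm $o_p(\nu)$, so $\hat\sigma^2\to\sigma^2$ in probability.

*Step 3: the field.* Under the hypotheses of Theorem 3 we have $\rho\lesssim\nu$. Hence $\pi_\nu\lesssim\bar\delta^4=o(k^{-1/2})$, $k=o(\nu)$, and
$$
\lambda_{S,\nu}^{-1/2}\lambda_{T,\nu}^{-1/4}=(\nu/\rho)^{3/4}\rho/k\lesssim\nu/k=o(\nu).
$$
So (4.2) holds, and (S18) gives $\hat{\boldsymbol\beta}-\boldsymbol\beta=o_p(k^{-1/2})$. In model (3.1), for $y=y_j$,
$$
\hat f(y)=\sum_ig_y(x_i)\big(f(x_i)+\varepsilon_i\big)-(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\sum_ig_y(x_i)\mathbf w_i .
$$
The last sum is $O_p(1)$ by (S15), so the second term is $o_p(k^{-1/2})$. Theorem 3 applies to the first term, and Slutsky's lemma completes the proof. □
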